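# Parallel and sequential reclaiming at full utilisation: tardiness and temporal isolation under global EDF

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft real-time systems commonly admit CPU reservations on $m$ processors whenever their total bandwidth is at most $m$. The two multiprocessor versions of the GRUB reclaiming algorithm, *parallel* and *sequential*, were analysed under much stricter admission tests. We analyse them at full utilisation, for Constant Bandwidth Servers that are scheduled by global EDF and keep their deadline and budget when late.

With parallel reclaiming, a task that respects a reservation of bandwidth $U_i$ has tardiness $O(P\log(m/U_i))$, where $P$ is the largest server period. This holds whatever the number, bandwidths and behaviour of the other servers. No deterministic charging rule that reclaims all inactive bandwidth does asymptotically better.

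Sequential reclaiming has no such guarantee on three or more processors, when bandwidth is stored where a task suspends and the dispatcher does not move running tasks. With all periods between 1 and 11, a set of $n$ servers can delay a reservation of half a processor by $\Omega(\log n)$.

## 1 Introduction

A resource reservation [1] promises a task a fraction of a processor, with a delay that the other tasks cannot increase at will. This property is called *temporal isolation*. A *reclaiming* mechanism lets busy tasks use the bandwidth of idle ones, and it should leave the promise intact.

Abeni, Lipari, Parri and Sun [2] extended the GRUB reclaiming algorithm [12] to global EDF (G-EDF) in two ways:

1. *parallel reclaiming* divides the unused bandwidth evenly among the processors;
2. *sequential reclaiming* gives the bandwidth of each idle reservation to one processor.

They studied both under the hard real-time admission tests GFB [8] and BCL [4], and warned that a more permissive test might be unsafe. They found the sequential rule easier to implement, and Linux later adopted a rule of this kind [11].

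The admission control of Linux is far more permissive than GFB or BCL. It limits only the total bandwidth, and the guarantee it aims for is *bounded tardiness* [10, 11]. This paper asks whether temporal isolation survives reclaiming under such a test.

We consider $m\ge2$ identical processors, total bandwidth at most $m$, and servers that keep their deadline and budget when late. Let $P$ be the largest server period. The two rules turn out to behave very differently.

- **Parallel reclaiming preserves isolation.** A task that respects a reservation of bandwidth $U_i$ has tardiness $O(P\log(m/U_i))$ (Theorem 1). The other servers enter the bound only through $P$.
- **This order is optimal** among deterministic budget-charging rules that reclaim all inactive bandwidth (Theorem 2).
- **Sequential reclaiming does not preserve isolation** for $m\ge3$, with the storage policy of [2] and a dispatcher that never moves a running server. Tardiness is finite for each server set, but no function of $m$, $P$ and $U_i$ bounds it (Theorem 3 and Proposition 4).

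The constants are large and we have not optimised them. The results concern the algorithms, not the kernel code, which has further rules such as resetting the deadline of a very late server.

Section 2 discusses related work. Section 3 gives the system model and Section 4 recalls the algorithms. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2 Related work

GRUB [12] was designed for one processor. On multiprocessors, M-CASH [13] and the two rules of [2] rely on hard real-time tests, which can reject sets that use only a small part of the platform. Brandenburg and Anderson [5] combine bounded tardiness with the donation of spare budgets, in a scheduler that separates hard, soft and best-effort work.

Without reclaiming, Devi and Anderson [6] proved that G-EDF has bounded tardiness at full utilisation, and Valente [16] tightened the bounds. These analyses assume processors of constant speed. Reclaiming changes the effective speed whenever a task sleeps or wakes up.

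Tang, Voronov and Anderson [15] developed a technique for uniform platforms and affinity masks. It adapts to both reclaiming rules and gives the bound $mP/U_{\min}$, where $U_{\min}$ is the smallest bandwidth in the system (Proposition 4). That bound does not provide isolation, since one tiny reservation makes it large for everybody. Tang, Anderson and Abeni [14] describe several ways in which the Linux implementation loses bounded tardiness. We know of no earlier bound for GRUB-type reclaiming at full utilisation that is independent of the other bandwidths.

Our proofs borrow from work on *cup games*. Kuszmaul [9] proved that greedy emptying of $n$ cups by unit-speed processors has backlog $O(\log n)$. As in his proof, we combine a conservation argument with harmonic inequalities for the few most delayed servers. Here, however, the speed varies, delay is measured relative to each bandwidth, and the bound must not depend on $n$. Our lower bounds use the classical harmonic elimination of cups [3, 7]. Theorem 3 also uses the device, found in [9], of restarting an attack each time it has pushed back a set of "anchors".

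## 3 System model and definitions

There are $m\ge2$ identical processors and $n$ tasks. A task is a sequence of jobs, executed one at a time in order of arrival. Finitely many jobs arrive in any bounded interval. The scheduler does not know computation times in advance, so we may describe a job by saying when it completes.

Task $i$ has a server $S_i$ with bandwidth $U_i\in(0,1]$, period $P_i$ and maximum budget $Q_i=U_iP_i$. We write $P=\max_iP_i$. The only admission condition is

$$\sum_i U_i\le m. \tag{1}$$

A task is *conforming* if each of its jobs needs at most $Q_i$ units of time and its arrivals are at least $P_i$ apart. The *tardiness* of a job that arrives at $a$ and completes at $t$ is $(t-a-P_i)^+$, where $u^+=\max\{u,0\}$. When we bound the tardiness of one task, we assume nothing about the others.

## 4 Background

### 4.1 CBS and virtual time

We use the Constant Bandwidth Server (CBS) as presented in [2]. All servers are initially *inactive*. An *active* server has a deadline $d_i$, a budget $q_i$ and a *virtual time* $V_i=d_i-q_i/U_i$. It is *contending* if it has pending work and $q_i>0$. G-EDF runs the $m$ contending servers with the earliest deadlines, or all of them if there are fewer. Ties are broken by index.

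1. A job that arrives at time $t$ at an inactive server activates it, with $d_i=t+P_i$ and $q_i=Q_i$. An arrival at an active server changes neither variable.
2. The budget of a running server decreases at a *charging rate* $\rho_i(t)\in(0,1]$.
3. A server with pending work and $q_i=0$ at time $t$ is recharged at time $\max\{t,d_i\}$. Its deadline grows by $P_i$ and its budget becomes $Q_i$.
4. A server without pending work becomes inactive as soon as $V_i\le t$.

Late servers are outside the scope of [2]. As usual in tardiness analysis, a server that passes its deadline with budget left keeps both.

The *lag* of an active server is $x_i=t-V_i$. The following facts are immediate from the rules.

- The lag is $0$ at activation and is continuous while the server is active.
- We have $\dot x_i=1-\rho_i/U_i$ while the server runs, and $\dot x_i=1$ otherwise.
- We have $V_i\le d_i\le V_i+P_i$ and $d_i\le t+P_i$.
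- A server with positive lag is contending.

**Lemma 1.** *Suppose that the lag of $S_i$ never exceeds $\Delta$.*

*(a) If its task is conforming, every job has tardiness at most $\Delta$.*

*(b) If $S_i$ has pending work throughout an interval of length $T$, it is charged at least $U_i(T-\Delta-P_i)$ in that interval.*

*Proof.* While the server stays active, the amount charged equals $U_i$ times the increase of $V_i$. Part (b) follows from $t-\Delta\le V_i\le t+P_i$.

For (a), let a job arrive at $a$, and let $t_0\le a$ be the last activation. The jobs arriving in $[t_0,a]$ need at most $U_i(a-t_0+P_i)$ units of time. Since $\rho_i\le1$, we have $V_i\le a+P_i$ until the job completes. It therefore completes by $a+P_i+\Delta$. ∎

### 4.2 Reclaiming rules

Let $U_{\rm act}$ be the total bandwidth of the active servers. *Parallel reclaiming* charges

$$\rho_i=\max\{U_i,\;1-U_{\rm inact}/m\},$$

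where $U_{\rm inact}\le m-U_{\rm act}$ is the bandwidth of the inactive servers, possibly increased by unallocated bandwidth.

*Sequential reclaiming* charges a server running on processor $p$ at the rate

$$\rho_i=\max\{U_i,\;1-U_{\rm inact}[p]\}.$$

Here $U_{\rm inact}[p]$ is the unused bandwidth *stored* on $p$, and $\sum_pU_{\rm inact}[p]\le m-U_{\rm act}$. As in the implementation of [2], the bandwidth of an inactive server is stored on the processor where it last ran. Before its first activation it may be stored anywhere.

## 5 Tardiness of the reclaiming rules

### 5.1 Parallel reclaiming

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that (1) holds and that every running server is charged at a rate satisfying*

$$\max\{U_i,\;U_{\rm act}/m\}\le\rho_i\le1, \tag{2}$$

*as it is under parallel reclaiming. Then the lag of $S_i$ never exceeds*

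$$\Delta_i=C\,P\ln(2m/U_i).$$

*In particular, a conforming task has tardiness at most $\Delta_i$.*

The theorem also guarantees delivery of the reclaimed time. Suppose that $U_{\rm inact}=m-U_{\rm act}$, and that $U_{\rm act}\le W$ during an interval of length $T$. By Lemma 1(b), a task with pending work throughout the interval executes for at least

$$\min\{1,\;mU_i/W\}\,(T-\Delta_i-P_i).$$

To state the lower bound, call a charging rule *fully reclaiming* if it has two properties:

- all rates equal $1$ when $U_{\rm act}=m$;
- whenever $m$ servers are running and each has bandwidth at most $U_{\rm act}/m$, their rates add up to at most $U_{\rm act}$.

Parallel reclaiming with $U_{\rm inact}=m-U_{\rm act}$ is such a rule. In general the rates may depend on the whole history.

**Theorem 2.** *Let $m\ge2$ and $0<U\le1/4$. There is a server set of total bandwidth $m$, containing a server of bandwidth $U$, with the following property. For every deterministic fully reclaiming rule, there is a job sequence in which the task of that server is conforming and has tardiness at least*

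$$\frac{P}{300}\ln\frac{m}{4U}-2P.$$

### 5.2 Sequential reclaiming

Under the sequential rule it matters where a server runs, so we must fix a dispatcher. A running server is never moved. A server that starts to run takes the lowest-numbered idle processor or, if none is idle, the processor of the server it preempts.

**Theorem 3.** *Let $m\ge3$ and $N\ge m$, and use sequential reclaiming with this dispatcher. There are $2N+2m-2$ servers, of total bandwidth $m$ and with periods in $\{1,10,11\}$, and a job sequence with the following property. A server of bandwidth $1/2$ and period $1$, whose task is conforming, receives a job and is not executed for the next $(\ln N-1)/2$ time units.*

Under parallel reclaiming, the same task has tardiness at most $11C\ln(4m)$ for every $N$.

For completeness, we record the bound that the method of [15] gives.

**Proposition 4.** *If (1) holds, then under either rule no lag exceeds $mP/U_{\min}$.*

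## 6 Proofs

Statements about derivatives are meant almost everywhere.

### 6.1 Proof for parallel reclaiming

Scale time so that $P=1$, and put $s=U_{\rm act}/m\le1$. By (2), a running server satisfies

$$\dot x_i\le 1-\max\{1,s/U_i\}. \tag{3}$$

We use two kinds of potential. The first, $\Psi$, describes the whole system, and cannot grow while all processors run very late servers. The second, $\Phi_H$, describes a set $H$ of fewer than $m$ servers, and cannot grow while all of them run. We show that a potential can grow only when another one is strictly larger. Their maximum therefore never grows.

For $1\le u\le5m$ define

$$\psi(u)=u\Big(3+\ln\frac{5m}{u}\Big),\qquad\text{so that}\qquad \psi'(u)=2+\ln\frac{5m}{u}.$$

Put

$$\ell=\psi'(1),\qquad K=1280,\qquad L=4(256\ell+K).$$

Then $\psi(u)\le2\ell u$ and $u\psi'(u)\le\min\{\psi(u),10m\}$.

Let $D(t)$ be the $m$-th earliest deadline among the contending servers, or $\infty$ if fewer than $m$ contend. Define

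$$\theta(t)=\max\{L,\;t-D(t)\}.$$

**Lemma 2.** *The function $\theta$ has slope at most $1$ and never jumps upwards. At most $m-1$ servers have $x_i>\theta+1$, and they are all running. If $\theta>L$, then $m$ servers are running and each has $x_i\ge\theta$.*

*Proof.* Deadlines never decrease, and a server that starts to contend at time $t$ has a deadline later than $t$. This gives the first claim. The other two follow from $t-d_i\le x_i\le t-d_i+1$. ∎

#### The global potential

The *age* of an active server is the time since its last activation. Its lag is at most its age. An active server is *mature* if its age is at least $L$, and *young* otherwise.

Let $M$ and $F$ be the total bandwidths of the mature and of the young servers. We let young servers enter the account gradually, by defining

$$Y=\sum_{i\text{ young}}U_i\,\frac{\mathrm{age}_i}{L},\qquad \sigma=\frac{M+Y}{m},\qquad \bar\sigma=\frac{M+Y/2}{m}.$$

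If $\sigma=0$, we set $\Psi=-\infty$. Assume now that $\sigma>0$, and put $f=F/\sigma$. Since $Y\le F$,

$$\sigma/2\le\bar\sigma\le\sigma\le s,\qquad m(s/\bar\sigma-1)\ge f/2. \tag{4}$$

Given a number $\kappa>0$, represent each mature server by a point on the line, with position and mass

$$z_i=\max\{x_i,\theta\},\qquad a_i=\min\{1,U_i/\kappa\}.$$

Add a point $0$ with position $z_0=\theta$ and mass $a_0=m-\sum_{i\ne0}a_i$. We write $a(B)$ for the total mass of a set $B$ of points.

We choose $\kappa$ as the smallest number $\kappa\ge\sigma/4$ for which $a_0\ge Y/(2\kappa)$. The last inequality is preserved when $\kappa$ increases, and it holds at $\kappa=\bar\sigma$. Hence

$$\sigma/4\le\kappa\le\sigma,\qquad a_0\ge Y/(2\kappa), \tag{5}$$

and $a_0=Y/(2\kappa)$ whenever $\kappa>\sigma/4$.

Now define

$$E(y)=\sum_i a_i(y-z_i)^+,\qquad b=\min_{y:\,E(y)>0}\Big\{y+\ln\frac{m}{E(y)}\Big\},$$

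$$Z=\sum_i a_iz_i+\sum_{i\ne0}(1-a_i)(z_i-b)^+ .$$

The number $b$ is a smoothed lowest position. In $Z$, delay beyond $b$ counts with weight $1$, whatever the mass of the server. Finally, let

$$R=\sum_{i\ne0}U_i(\kappa-U_i)^+=\kappa^2\sum_{i\ne0}a_i(1-a_i),\qquad \delta=1+\frac{R}{\sigma^2}+\frac{2Y}{\sigma},$$

$$\Psi=Z+64\,\psi(\delta)+Km\ln\sigma .$$

To analyse jumps, we also evaluate these formulas on artificial *configurations*. In a configuration, the set of points, their positions, and $Y\ge0$, $\sigma$, $\kappa$ are chosen independently. We require only that (5) holds, that all $z_i\ge z_0=\theta$, and that the set $\Gamma=\{i:z_i>\theta+1\}$ has at most $m-1$ members.

**Lemma 3.** *In any configuration, let $\mu=m-a(\Gamma)$ and let $y$ attain the minimum defining $b$. Put $B=\{i:z_i<y\}$, let $G$ be the set of the remaining points, and put*

$$H=\{i:z_i>b\},\qquad \eta=\sum_{i\in H}(1-a_i),\qquad \beta=1-\frac{\eta}{a(B)}.$$

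*(a) We have $\mu\ge1+\sum_{\Gamma}(1-a_i)$, $\;\delta\le5\mu\le5m$, and*

$$1\le b-\theta\le2+\ln(m/\mu)\le\psi'(\delta).$$

*(b) We have $H\subseteq G\subseteq\Gamma$ and $\beta\,a(B)\ge m-|G|>0$.*

*(c) When only positions change, $dZ=\sum_iw_i\,dz_i$. Here $w_i=1$ on $H$, $w_i=a_i$ on $G\setminus H$, and $w_i=\beta a_i$ on $B$. These weights are non-negative and add up to $m$.*

*(d) Moving mass from another point to point $0$ decreases $Z$ at a rate between $0$ and $b-\theta$.*

*Proof.* The first inequality follows from $|\Gamma|\le m-1$. Splitting the sum for $R$ into $\Gamma$ and the rest gives $R/\sigma^2\le(\mu-1)+(\mu-a_0)$. By (5), $2Y/\sigma\le4a_0$. Hence $\delta\le2\mu+3a_0\le5\mu$. Since $E(\theta+2)\ge\mu$, the upper bounds on $b-\theta$ follow.

The function minimised in $b$ tends to $+\infty$ at both ends of its domain. At a minimiser, its one-sided derivatives give

$$a(\{z_i\le y\})\le E(y)\le a(\{z_i<y\}).$$

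So there is no mass at $y$, and $E(y)=a(B)$. The latter says that $y-1$ is the centre of mass of $B$. Thus $y\ge\theta+1$ and $b=y+\ln(m/a(B))\ge y$. This completes (a) and gives $H\subseteq G\subseteq\Gamma$. Moreover

$$a(B)=m-|G|+\sum_{G}(1-a_i)\ge m-|G|+\eta,$$

which proves (b).

All minimisers lie in $[\theta+1,\theta+\ell]$ and have $E(y)\ge1$, so $b$ is locally Lipschitz in the positions and masses. Along a Lipschitz path it can be differentiated with the minimiser held fixed, which gives $db=-dE(y)/a(B)$.

For a change of positions, $db=\sum_Ba_i\,dz_i/a(B)$. Substituting this in $dZ$ gives (c).

If mass moves from point $i$ to point $0$, then $Z$ decreases at the rate

$$\big(\min\{z_i,b\}-\theta\big)-\frac{\eta}{a(B)}\big(\min\{z_i,y\}-\theta\big).$$

This lies in $[0,b-\theta]$, because $\eta\le a(B)$ and $y\le b$. ∎

Increasing $\kappa$ moves mass to point $0$. Differentiating the definitions shows that, when only $\kappa$ changes,

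$$dR=\kappa^2\,da_0. \tag{6}$$

An *event* is a change in the state or the deadline of a server, or the moment at which a server becomes mature. A bounded interval contains finitely many events.

**Lemma 4.** *$\Psi$ does not jump upwards at an event.*

*Proof.* On configurations, $\Psi$ is non-decreasing in $\kappa$. Indeed, by Lemma 3 and (6), its rate of change per unit of $a_0$ is at least

$$-\psi'(\delta)+64\,\psi'(\delta)\,\kappa^2/\sigma^2\ge0.$$

It is also non-decreasing in $\sigma$, because

$$\sigma\,\partial\Psi/\partial\sigma\ge Km-128\,\delta\psi'(\delta)\ge0.$$

We process simultaneous changes one at a time, leaving the change of $\theta$ for last.

*Activation.* The new server has age $0$, so nothing changes.

*Deactivation.* If the server is mature, slide its point down to $\theta$ and merge it with point $0$. Neither $Z$ nor $R$ increases. If it is young, reduce $Y$. Then move $(\kappa,\sigma)$ along a straight line to its new value; there is nothing to prove if the new $\sigma$ is $0$. Neither coordinate increases, and (5) holds along the way. So $\Psi$ does not increase.

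*Server $i$ becomes mature.* Here $\sigma$ is unchanged, $Y$ drops by $U_i$, and $z_i=\theta$ because $x_i\le L$. Inserting the new point at fixed $\kappa$ leaves $Z$ unchanged and adds at most $\sigma U_i$ to $R$. Together with the drop of $Y$, this lowers $\delta$ by at least $U_i/\sigma$.

Let $\kappa^+$ be the new value of $\kappa$. If $\kappa^+\le\kappa$, insert the point and then lower $\kappa$.

If $\kappa^+>\kappa$, first raise $\kappa$, which does not increase $Z$. The bound on $a_0$ in (5) is tight after the event, so this step adds at most $U_i/\kappa^+$ to $a_0$. By (6), it adds at most $U_i/\sigma$ to $\delta$. The insertion then cancels this increase.

*Drop of $\theta$.* Lower $\theta$ continuously and apply Lemma 3(c). ∎

**Lemma 5.** *Between events, while $\sigma>0$, the function $\Psi$ is locally Lipschitz and*

$$\dot\Psi\le\sum_iw_i\dot z_i+f/4.$$

*Proof.* We have $\dot Y=F/L$ and $\dot\sigma=\dot Y/m$. The number $\kappa$ is non-decreasing, and its growth does not increase $Z$.

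Compare two instants. If $\kappa>\sigma/4$ at the later one, the bound on $a_0$ in (5) is tight there. Then $a_0$ has grown by at most the increase of $Y$ divided by $2\kappa$. Otherwise $\ln\kappa$ has grown by no more than $\ln\sigma$, and $a_0$ by at most $m$ times that amount.

In both cases $\dot a_0\le2\dot Y/\sigma$. In particular, the masses and $R$ are locally Lipschitz even if $\kappa$ is not. By (6), $\dot\delta\le4\dot Y/\sigma$. The last two terms of $\Psi$ therefore grow at a rate of at most $(256\ell+K)\dot Y/\sigma=f/4$. ∎

The next lemma shows that the young servers pay for this term through the speed they add to the processors.

**Lemma 6.** *If $\theta>L$, then $\dot\Psi\le0$.*

*Proof.* Let $J$ be the set of the $m$ running servers. By Lemma 2, they are mature, they have $z_j=x_j$, and $G\subseteq J$. Put $e_j=a_j\max\{1,s/U_j\}$. Then

$$1\le e_j\le s/\kappa,\qquad e_j\ge s/\max\{U_j,\kappa\},$$

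and $e_j=s/\kappa$ whenever $a_j<1$. We claim that

$$\sum_{j\in J}(e_j-1)\ge m(s/\bar\sigma-1)\ge f/2. \tag{7}$$

By (4), it suffices to find numbers $u_j$ with $\sum_Ju_j\le m\bar\sigma$ and $e_j\ge(s/\bar\sigma)(2-u_j/\bar\sigma)$. We use the tangent inequality $1/u\ge(2-u/\bar\sigma)/\bar\sigma$.

- If $\kappa=\sigma/4$, take $u_j=U_j$ and note that $1/\kappa\ge2/\bar\sigma$.
- Otherwise take $u_j=\max\{U_j,\kappa\}$. Tightness in (5) gives
$$\sum_Ju_j\le m\kappa+\sum_{i\ne0}(U_i-\kappa)^+=M+Y/2=m\bar\sigma.$$

This proves (7).

For $j\in J$ put $v_j=w_j/a_j$. This equals $\beta$ outside $G$ and is at least $1$ on $G$. Hence

$$m=\sum_iw_i=\beta m+\sum_G(v_j-\beta)a_j\le\sum_Jv_j .$$

All points have $\dot z_i\le1$, so (3) gives

$$\sum_iw_i\dot z_i\le m-\sum_Jv_je_j\le-\sum_Jv_j(e_j-1).$$

If $\beta\ge1/2$, this is at most $-f/4$ by (7).

If $\beta<1/2$, Lemma 3(b) gives $|J\setminus G|\le\beta a(B)\le\eta$. The set $G$ contains at least $\eta$ servers with $a_j<1$, and these have the largest possible value of $e_j$. So $G$ contributes at least half of the sum in (7), and we again obtain $-f/4$. Lemma 5 completes the proof. ∎

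#### The potentials of small sets

For $\lambda>0$ define

$$\varphi(U,\lambda)=K\ln\lambda-2K\big(\ln(\lambda/U)\big)^+-L\cdot\mathbf 1[U<\lambda/2].$$

For $1\le r\le m$ let $h(r)=r\,g(r)$, where

$$g(1)=50L,\qquad g(r+1)=g(r)+\frac{K}{r+1}\Big(2+\ln\frac{2m}{m-r}\Big).$$

For a set $H$ of $k\le m-1$ active servers, put $r=m-k$ and

$$\Phi_H=\sum_{i\in H}x_i+\max_{\lambda>0}\sum_{i\in H}\varphi(U_i,\lambda)+h(r).$$

Thus $\Phi_\emptyset=h(m)$. For $k\ge1$, the sum being maximised is upper semicontinuous and tends to $-\infty$ at both ends, so the maximum is attained. At an optimal $\lambda$, at least $k/2$ members have $U_i\ge\lambda$; otherwise a slightly smaller $\lambda$ would be better. In particular $\lambda\le1$.

Removing a member $j$ while keeping this $\lambda$ gives

$$\Phi_{H\setminus\{j\}}\ge\Phi_H-x_j-K\ln\lambda+\gamma,\qquad \gamma=h(r+1)-h(r)=g(r)+K\Big(2+\ln\frac{2m}{k}\Big). \tag{8}$$

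**Lemma 7.** *If $\theta=L$ and $\dot\Psi>0$, then $\Psi<\Phi_H$ for $H=\{i:z_i>b\}$.*

*Proof.* Let $k=|H|$, $r=m-k$ and $\Lambda=\sum_H(s/U_i-1)^+$. The members of $H$ are running, and the other points have total weight $r$. By (3) and Lemma 5,

$$\Lambda<r+f/4. \tag{9}$$

We claim that

$$\delta\le164r,\qquad \sum_H(\sigma/U_i-1)^+\le17r. \tag{10}$$

Suppose first that $r\ge m/4$. Then $\delta\le5m\le20r$. By (9), $\sum_Hs/U_i<m+f/4$. Since $f\le ms/\sigma$, we get $\sum_H\sigma/U_i\le5m/4\le5r$.

Suppose now that $r<m/4$. Since $\sum_HU_i\le m\bar\sigma$, the Cauchy–Schwarz inequality and (4) give

$$\Lambda\ge\frac{k^2s}{m\bar\sigma}-k\ge\frac{k^2}{m}\Big(1+\frac{f}{2m}\Big)-k\ge\frac{9f}{32}-r .$$

With (9), this yields $f<64r$ and $\Lambda<17r$. The second bound in (10) follows from $\sigma\le s$. Also $\eta\le\Lambda$, so

$$R/\sigma^2\le\eta+\big(m-a(H)\big)=r+2\eta\le35r.$$

Hence $\delta\le1+35r+2f\le164r$, and (10) is proved.

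Points outside $H$ have $z_i\le b$. Therefore

$$Z\le\sum_Hx_i+rb\le\sum_Hx_i+r(L+\ell).$$

By (10), $64\psi(\delta)\le128\ell\cdot164r\le21Lr$. Since $\sigma\le1$, (10) also gives

$$Km\ln\sigma\le Kk\ln\sigma\le\sum_H\varphi(U_i,\sigma)+17r(2K+L)\le\sum_H\varphi(U_i,\sigma)+26Lr .$$

Adding these three bounds and using $h(r)\ge50Lr$ gives $\Psi<\Phi_H$. ∎

**Lemma 8.** *Suppose that $H$ maximises $\Phi_H$ at some instant, and that a member $i$ of $H$ is not running. Then $\Psi>\Phi_H$.*

*Proof.* Let $k=|H|$ and $r=m-k$, and let $\lambda$ be optimal for $H$. By (8) and maximality, every $j\in H$ has

$$x_j\ge\gamma-K\ln\lambda>L.$$

All members are therefore mature. Hence $\sum_HU_j\le m\sigma$ and $\lambda\le2m\sigma/k$. Since $i$ is not running, Lemma 2 gives

$$\theta+K\ln\lambda\ge\gamma-1. \tag{11}$$

Every point contributes a non-negative amount to $Z-m\theta$. Keeping only the members of $H$, we obtain

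$$Z\ge\sum_Hx_j+r\theta-A,\qquad A=\sum_H(1-a_j)\min\{z_j-\theta,\;b-\theta\}. \tag{12}$$

We claim that

$$64\psi(\delta)+Km\ln\sigma-A\;\ge\;\sum_H\varphi(U_j,\lambda)+Kr\ln\lambda-Kr\Big(1+\ln\frac{2m}{k}\Big). \tag{13}$$

*Case $\lambda\le\sigma/2$.* Members outside $\Gamma$ contribute at most $1$ each to $A$. By Lemma 3(a), those in $\Gamma$ contribute at most $\mu(2+\ln(m/\mu))\le2m$ in total. So $A\le3m\le Km\ln2$. The left side of (13) is then at least $Km\ln\lambda$, and the right side is at most that.

*Case $\lambda>\sigma/2$.* Members with $U_j\ge\lambda/2$ have $a_j\ge1/4$. Over these members,

$$\sum(1-a_j)\le4R/\kappa^2\le64\delta .$$

They contribute at most $64\delta\psi'(\delta)\le64\psi(\delta)$ to $A$. Every other member contributes at most $\ell\le L$, which is covered by the last term of its $\varphi$.

The first two terms of $\varphi(U_j,\lambda)$ add up to at most $K\ln U_j$. By concavity of the logarithm and the bound on $\lambda$,

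$$\sum_H\ln U_j\le k\ln\frac{m\sigma}{k}\le k\ln\sigma+r,\qquad r\ln\lambda\le r\ln\sigma+r\ln\frac{2m}{k}.$$

These inequalities give (13).

Combining (11), (12), (13) and the value of $\gamma$ in (8),

$$\Psi-\Phi_H\ge r\Big[\gamma-1-g(r)-K\Big(1+\ln\frac{2m}{k}\Big)\Big]=r(K-1)>0 .$$

∎

**Proof of Theorem 1.** Let $\Phi=\max\{\Psi,\max_H\Phi_H\}$. Initially $\Phi=h(m)$.

The function $\Phi$ has no upward jumps. For $\Psi$ this is Lemma 4. A deactivation only removes sets $H$. An activation adds sets containing a server of lag $0$, and by (8) these are dominated by existing sets.

Between events $\Phi$ is locally Lipschitz. This remains true near $\sigma=0$, where $\Psi$ tends to $-\infty$. At almost every instant, $\dot\Phi$ equals the derivative of any function attaining the maximum. There are two cases.

- Some $\Phi_H$ attains it. By Lemma 8, all members of $H$ are running, so $\dot\Phi\le0$ by (3).
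- Only $\Psi$ attains it. Then $\dot\Phi\le0$ by Lemmas 6 and 7.

Hence $\Phi\le h(m)$ at all times. Taking $H=\{i\}$ and $\lambda=U_i$ gives

$$x_i\le h(m)-h(m-1)+K\ln\frac1{U_i}=g(m-1)+K\Big(2+\ln\frac{2m}{U_i}\Big).$$

It remains to bound $g$. In the sum $\sum_{r<m}\frac{1}{r+1}\ln\frac{m}{m-r}$, each term with $r\le m/2$ is at most $2/m$. The other terms add up to at most $\frac2m\sum_{k\le m}\ln\frac mk\le2$. Therefore

$$g(m-1)\le50L+3K(1+\ln m)=O(\ln 2m).$$

This proves the theorem. One may take $C=4\cdot10^5$. ∎

### 6.2 Proof of the lower bound for fully reclaiming rules

We first make many small servers late while there is nothing to reclaim. We then let them leave, so that each departure slows the charging of those that remain.

**Proof of Theorem 2.** Let $k=\lfloor m/2\rfloor$ and $W=m-k/2-U\ge m/2$. The server set consists of:

- $k$ *large* servers of bandwidth $1/2$ and period $200.5$;
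- *small* servers of period $1$, equal bandwidth $u\le U/(2m)$ and total bandwidth $W$, whose number is a multiple of $m(m-k)$;
- the *target*, of bandwidth $U$ and period $P=300$, which receives jobs of length $300U$ at times $0$ and $300$.

The large and small servers have pending work from time $0$ until stated otherwise. All servers stay active until the time $t_1$ defined below, so all rates equal $1$ until then.

In each unit interval up to time $200$, the small servers occupy all processors for $W/m\ge5/8$ time units. At time $200$, each large server therefore has more than $25$ units of budget left.

From then on, the large servers have the earliest deadline and hold $k$ processors. On the other $m-k$ processors, serving one budget of every small server takes

$$\frac{W}{m-k}=1+\frac{k/2-U}{m-k}\in\Big[\frac98,\frac32\Big]$$

time units. Eight such rounds end at a time $t_1\in[209,212]$. At that time every small server has a full budget and deadline $209\le t_1$.

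Let the large tasks complete at $t_1$. Let each small task complete when its current budget is exhausted. Each of these servers becomes inactive on completion, since its virtual time is at most $209$.

Let $X(t)$ be the total budget left to the small servers, so that $X(t_1)=W$. While at least $m$ of them remain, they occupy all processors and $u\le U_{\rm act}/m$. At most $m$ of them have a partly used budget. Since the rule is fully reclaiming,

$$-\dot X\le U_{\rm act}\le X+mu+U\le X+3U/2 .$$

When fewer than $m$ remain, $X\le U/2$. This phase therefore lasts at least

$$\ln\frac{W+3U/2}{2U}\ge\ln\frac{m}{4U}.$$

The second job of the target is due at time $600=2P$, and it cannot start before the phase ends. ∎

### 6.3 Proofs for sequential reclaiming

Under the sequential rule, a late server can be charged at exactly its own bandwidth, whatever happens on the other processors. It then never catches up. We use such servers to accumulate, in small steps, the delay that much smaller servers can build up.

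**Proof of Theorem 3.** The servers are:

- $m-2$ *anchors* and $m-2$ *sleepers*, of bandwidth $1/2$ and period $1$;
- $2N$ *small* servers, of bandwidth $u=1/(2N)$ and period $1$;
- a *blocker*, of bandwidth $1/2$ and period $10$;
- a *carrier*, of bandwidth $1/2$ and period $11$.

The total bandwidth is $m$. The anchors have the smallest indices, so they win ties. We write $s_p=1-U_{\rm inact}[p]$ and $\mathsf H_N=1+\frac12+\dots+\frac1N$.

*The rest state.* In this state the anchors run on processors $3,\dots,m$, and all other servers are inactive. The small servers are stored on processor 1, the blocker and the carrier on processor 2, and one sleeper on each of the other processors. Thus $s_1=s_2=0$, and $s_p=1/2$ for $p\ge3$. Once started, the anchors always have pending work.

This state can be reached. A server can be started on any idle processor by briefly occupying the lower-numbered idle ones with small servers. If its job is very short, its bandwidth is then stored there. In this way we store the sleepers, start the anchors, store the blocker and the carrier, and finally store the small servers one at a time. The last two steps use only processors 1 and 2, so they can be repeated later without disturbing the anchors.

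While the sleepers are inactive, an anchor running on a processor $p\ge3$ is charged at exactly $1/2$. Its lag is constant and non-negative, and its deadline is postponed once per time unit.

*A round.* A round starts in the rest state, and we measure time from its start. We first describe it assuming that no anchor is preempted.

1. At time $0$, one small server, the blocker and the carrier receive jobs, in this order. The small server runs on processor 1 at rate $u$, the blocker runs on processor 2 at rate $1$, and the carrier waits. The small task completes at time $4$, and the carrier takes processor 1 at rate $1/2$. The blocker completes at time $4.5$ and becomes inactive at time $9$. At time $11$ the carrier has deadline $11$ and budget $2$.

2. At time $11$, all small servers receive jobs, with deadline $12$. Now $s_1=1$ and $s_2=1/2$. The carrier exhausts its budget at time $13$, completes, and is stored on processor 1. Meanwhile the small servers consume one budget each on processor 2. At time $13$ they all have a full budget and deadline $13$, and $s_1=s_2=1/2$.

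3. From time $13$, the small servers run in pairs. Each completes when its budget is exhausted, and becomes inactive at once. When $j$ pairs remain, $s_1=s_2=ju$, so the next pair takes time $1/j$. The round ends when the last pair starts, at time $t_2=12+\mathsf H_N$.

An anchor always has a deadline of at most $t+1$, so none is preempted up to and including time $11$. After that, the earliest deadline of a waiting small server never decreases. Hence the first preemption of an anchor can occur only when an anchor's deadline is postponed.

Steps 2 and 3 have finitely many event times, among which we count $12$ and $t_2$. We start each round so that no postponement of an undisturbed anchor falls within $\varepsilon$ of any of them. This is possible for a fixed $\varepsilon\in(0,u)$ depending only on $m$ and $N$. Indeed, the starting time need only avoid, modulo $1$, a fixed number of intervals of length $2\varepsilon$.

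*Aborting a round.* Suppose that an anchor is first preempted at time $t^*$. Let the highest-priority preempting server run for $\varepsilon/2$ and complete. Let any other small server dispatched on processors $3,\dots,m$ complete almost at once.

The servers on processors 1 and 2 outrank all waiting servers, and they have no event before $t^*+\varepsilon$. So the anchors return to processors $3,\dots,m$. The sum of their lags has grown by at least $\varepsilon/2$.

Next, choose a moment before $t^*+\varepsilon$ at which the anchors have all returned. Let the remaining jobs of the small servers and of the carrier complete almost at once. Those waiting for a recharge complete just after time $12$. We make these executions so short that no anchor's deadline is postponed during them, so no anchor is disturbed. We then restore the rest state and start a new round.

*Some round is not aborted.* The lag of an anchor never decreases. It grows only while the anchor waits behind a small server. The anchor's deadline then exceeds $12$, so its lag is at most $\mathsf H_N+2$. Every aborted round adds at least $\varepsilon/2$ to the sum of these lags. Hence only finitely many rounds are aborted.

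*The delayed job.* Consider the first round that reaches $t_2$. Just before $t_2$, two small servers with deadline $13$ were waiting. So at $t_2$ all $m$ running servers have deadline and virtual time at most $13$.

Let all of them keep pending work, and give one sleeper a job of length $1/2$ at time $t_2$. Its deadline is $13+\mathsf H_N$. Its only earlier job was the very short one in the set-up, so its task is conforming.

The virtual time of each running server now grows at a rate of at most $2$. For $0\le\tau<(\mathsf H_N-1)/2$, each of them satisfies, at time $t_2+\tau$,

$$V_i\le13+2\tau<t_2,\qquad d_i\le14+2\tau<13+\mathsf H_N .$$

They all have positive lag, so they are contending, and they all outrank the sleeper. The sleeper therefore waits for at least $(\mathsf H_N-1)/2\ge(\ln N-1)/2$ time units. ∎

**Proof of Proposition 4.** We follow the invariant of [15]. Let

$$\chi(w)=\frac{P\,w(2m-w)}{2U_{\min}},$$

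which is increasing on $[0,m]$. Consider the maximum, over all sets $I$ of active servers, of

$$\sum_{i\in I}U_ix_i-\chi\Big(\sum_{i\in I}U_i\Big).$$

It is initially $0$ and has no upward jumps.

Let a non-empty set $I$ of bandwidth $w$ attain it. Removing a member $i$, or adding an active server $j\notin I$, shows that

$$x_i\ge\frac{P(m-w)}{U_{\min}}+\frac P2,\qquad x_j\le\frac{P(m-w)}{U_{\min}}-\frac P2 .$$

The members of $I$ are therefore contending. They outrank every other contending server $j$, because $d_i\le V_i+P\le V_j<d_j$.

If $|I|\le m$, they all run, and each is charged at least its own bandwidth. Otherwise they occupy all processors, and under either rule their rates add up to at least $U_{\rm act}\ge w$. In both cases $\sum_IU_i\dot x_i\le0$.

So the maximum stays at $0$. Taking $I=\{i\}$ gives $x_i\le\chi(U_i)/U_i\le mP/U_{\min}$. ∎

## 7 Conclusions

At full utilisation, the choice between parallel and sequential reclaiming affects the guarantee that a reservation provides. In the model of Section 4, parallel reclaiming bounds the delay of a server in terms of its own bandwidth, the number of processors and the largest period. The order of this bound is optimal among deterministic fully reclaiming rules. Sequential reclaiming, with the storage policy and dispatcher considered here, has no bound in those terms on three or more processors.

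Several questions remain open. The constant in Theorem 1 is far too large for practical dimensioning. For sequential reclaiming, the worst-case dependence on $1/U_{\min}$ lies between logarithmic and linear, and Theorem 3 does not cover two processors. We also do not know whether a different storage policy can restore isolation without a global variable.

## References

[1] L. Abeni and G. Buttazzo. Integrating multimedia applications in hard real-time systems. *RTSS*, 1998.

[2] L. Abeni, G. Lipari, A. Parri and Y. Sun. Parallel and sequential reclaiming in multicore real-time global scheduling. arXiv:1512.01984, 2015. Conference version: Multicore CPU reclaiming: parallel or sequential? *SAC*, 2016.

[3] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. *SPAA*, 2003.

[4] M. Bertogna, M. Cirinei and G. Lipari. Improved schedulability analysis of EDF on multiprocessor platforms. *ECRTS*, 2005.

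[5] B. Brandenburg and J. Anderson. Integrating hard/soft real-time tasks and best-effort jobs on multiprocessors. *ECRTS*, 2007.

[6] U. Devi and J. Anderson. Tardiness bounds under global EDF scheduling on a multiprocessor. *Real-Time Systems*, 38(2), 2008.

[7] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

[8] J. Goossens, S. Funk and S. Baruah. Priority-driven scheduling of periodic task systems on multiprocessors. *Real-Time Systems*, 25(2–3), 2003.

[9] W. Kuszmaul. Achieving optimal backlog in the vanilla multi-processor cup game. *SODA*, 2020. arXiv:1910.13533.

[10] J. Lelli, C. Scordino, L. Abeni and D. Faggioli. Deadline scheduling in the Linux kernel. *Software: Practice and Experience*, 46(6), 2016.

[11] Linux kernel documentation. Deadline task scheduling. `Documentation/scheduler/sched-deadline.rst`.

[12] G. Lipari and S. Baruah. Greedy reclamation of unused bandwidth in constant-bandwidth servers. *ECRTS*, 2000.

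[13] R. Pellizzoni and M. Caccamo. M-CASH: a real-time resource reclaiming algorithm for multiprocessor platforms. *Real-Time Systems*, 40(1), 2008.

[14] S. Tang, J. Anderson and L. Abeni. On the defectiveness of SCHED_DEADLINE w.r.t. tardiness and affinities, and a partial fix. *RTNS*, 2021.

[15] S. Tang, S. Voronov and J. Anderson. GEDF tardiness: open problems involving uniform multiprocessors and affinity masks resolved. *ECRTS*, 2019.

[16] P. Valente. Using a lag-balance property to tighten tardiness bounds for global EDF. *Real-Time Systems*, 52(4), 2016.
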